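# Strongly Polynomial Computation of Approximate Equilibrium Prices for Markets with Leontief Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present a strongly polynomial approximation scheme for Fisher's model with $m$ Leontief buyers and $n$ goods. It finds prices at which every buyer receives an optimal basket, no good is oversold, and at least a $1-\varepsilon$ fraction of each good with a positive price is sold. The number of arithmetic operations is polynomial in $m$, $n$ and $\log(1/\varepsilon)$, and is independent of the budgets, supplies and utility coefficients. A randomized version uses $(mn+m\min\{m,n\}^{3/2})\,\mathrm{polylog}(mn/\varepsilon)$ operations on real numbers. In contrast, no deterministic algorithm based on arithmetic operations and comparisons can approximate the exact equilibrium utilities within a constant factor at a cost independent of the data. For scalable utilities whose demand has bounded elasticity, including CES utilities, we obtain a number of demand evaluations that is doubly logarithmic in the range of the prices.

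## 1 Introduction

In Fisher's market model, buyers with fixed budgets compete for divisible goods, and one looks for prices at which their demands match the supply. When the utilities are linear, such prices can be computed in strongly polynomial time [19, 22]. The number of arithmetic operations then depends on the number of buyers and goods, but not on the numbers that describe them.

At the opposite extreme are Leontief utilities, under which each buyer consumes the goods in fixed proportions. Codenotti and Varadarajan [5] showed that the equilibrium of such a market is given by a convex program. They also showed that it can be irrational, and they obtained a polynomial time approximation scheme.

The cost of this scheme, and of the later algorithms known to us, depends on the data if every good is to be approximately cleared. The dependence on supplies and utility coefficients can be removed by a change of units. The budgets are the real obstacle, because a poor buyer has almost no influence on the objective function. Suppose that two buyers have budgets $1$ and $t\ll1$, and that each wants a different good in unit supply. The prices $(1,\sqrt t)$ are within $\sqrt t$ of optimal for the dual of the convex program. Yet at these prices the second buyer gets only a $\sqrt t$ fraction of a good that nobody else wants. Excluding such outcomes by solving the program more accurately takes a number of digits that grows with $\log(1/t)$.

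In this paper we remove the dependence on the data. For any Leontief market we compute the *exact* equilibrium of a market with the same buyers, in which each supply has been reduced by at most an $\varepsilon$ fraction. The deterministic algorithm uses $\mathrm{poly}(m,n,\log(1/\varepsilon))$ arithmetic operations, on numbers of polynomial size when the input is rational. The randomized algorithm uses
$$\bigl(mn+m\min\{m,n\}^{3/2}\bigr)\,\mathrm{polylog}(mn/\varepsilon)$$
operations on real numbers. When $n\ge m^{3/2}$, or when $n$ is fixed, this is within polylogarithmic factors of the number of utility coefficients.

The buyers enter the market in groups, in decreasing order of budget. For each group:

1. we freeze the baskets of all the buyers who are much richer than the group;
2. we adjust the prices within a box whose size is proportional to the largest budget in the group;
3. we set to zero the prices that are negligible on this scale.

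The main point is that the box costs almost nothing in accuracy. By the law of demand, newcomers with little money cannot create much excess demand or supply for a good whose price has moved a long way. Moreover, each buyer takes part in at most two adjustments, and each adjustment reduces to a few linear programs with short coefficients.

We also show that the result cannot be strengthened to a constant factor approximation of each buyer's utility at the equilibrium of the *unperturbed* market. This needs an unbounded number of arithmetic operations and comparisons, already with three buyers and two goods. The same obstruction applies to approximate clearing with CES utilities. For these, and for all scalable utilities whose demand has bounded elasticity, we give an algorithm whose number of demand evaluations is doubly logarithmic in the range of the prices.

Section 2 reviews earlier work. Section 3 contains the algorithm for Leontief markets and the lower bound. Section 4 treats more general utilities.

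## 2 Background and earlier work

Eisenberg [9] proved that, for scalable concave utilities, the equilibrium allocations maximize the budget-weighted product of the utilities. After the ellipsoid-based scheme of [5], Ye extended his interior point method for linear markets, which takes $O(n^4\log(1/\varepsilon))$ operations with $n$ players [23], to Leontief utilities [24]; see also [3]. General solvers for sums of convex functions [14] are faster still. The accuracy in these results is an additive error in the objective or in the optimality conditions. The usual conversion to a relative error on every good introduces the logarithm of the ratio between the largest and the smallest budget. If this ratio is polynomially bounded, standard methods already give a bound independent of the data. Our contribution concerns arbitrary budgets.

Another line of work studies first order methods, either as price dynamics [4, 10] or under the name of proportionally fair packing [6, 17]. Their bounds are polynomial in $1/\varepsilon$, or depend on a condition number of the instance. Our notion of approximation, with exactly optimal baskets and approximate clearing of each good, follows [8, 21].

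The strongly polynomial market algorithms known to us, such as [11, 19, 22], concern models with rational equilibria. A recent preprint [25] announces a strongly polynomial algorithm for Linear Programming. We do not use it, and it does not apply directly to the nonlinear program of [5]. The results closest in form to ours are the strongly polynomial high precision algorithms for matrix scaling [15] and frame scaling [7]. They also handle irrational solutions by meeting prescribed marginals approximately, but they use different methods.

Several of our tools have earlier sources. Processing a market scale by scale, and fixing what has become large, is the theme of Orlin's algorithm [19]. Moving dual variables within a box is the Boxstep method [18]. The dual program that we restrict to a box appears in [4]. Our reduction to linear programs is in the spirit of Hochbaum and Shanthikumar [13] and of iterative refinement [1], and the exponent in our randomized bound comes from the solver of van den Brand et al. [2]. Lower bounds for square roots are classical [16], and we prove the version that we need. Cutting plane methods driven by aggregate demand are used in [20] for a different market model.

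## 3 Main Results

### 3.1 Preliminaries

A market $M$ has buyers $1,\dots,m$ and goods $1,\dots,n$. Good $j$ has supply $q_j>0$. Buyer $i$ has a budget $e_i>0$ and a nonzero vector $a_i=(a_{1i},\dots,a_{ni})\ge0$. Her utility for a basket $x_i$ is $\min\{x_{ji}/a_{ji}: a_{ji}>0\}$. At prices $\pi\ge0$ with $\pi^Ta_i>0$, her largest attainable utility is $e_i/\pi^Ta_i$, and she obtains it from the basket $(e_i/\pi^Ta_i)\,a_i$. The demand for good $j$ is therefore
$$z_j(\pi)=\sum_i \frac{e_i\,a_{ji}}{\pi^Ta_i}.$$

For $0<\varepsilon\le1/2$, we call $\pi\ge0$ an *$\varepsilon$-equilibrium* if $\pi^Ta_i>0$ for each buyer $i$, and the following conditions hold:

1. $z_j(\pi)\le q_j$ for each good $j$.
2. $z_j(\pi)\ge(1-\varepsilon)q_j$ for each good $j$ with $\pi_j>0$.

Reduce the supply of each good of positive price to $z_j(\pi)$, and give the leftovers of the free goods to any buyer. The result is an exact equilibrium in the sense of [5], for supplies between $(1-\varepsilon)q$ and $q$.

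We assume that $q_j=1$ for all $j$. This amounts to dividing $a_{ji}$ by $q_j$ at the start, and $\pi_j$ by $q_j$ at the end. We write $L=\log(mn/\varepsilon)$. For deterministic algorithms, an *operation* is an addition, subtraction, multiplication, division or comparison.

### 3.2 Computing an Approximate Equilibrium

Let $\eta$ be the largest power of $1/2$ with $\eta\le\varepsilon/(16mn)$, and let $W=mn/\eta^2$.

We maintain prices $\pi\ge0$ and utilities $\beta\ge0$, both initially zero. The *load* of good $j$ is $\ell_j=\sum_i a_{ji}\beta_i$. Its *reference supply* is
$$s_j=\ell_j \ \text{ if }\pi_j>0,\qquad s_j=\max\{1,\ell_j\}\ \text{ if }\pi_j=0 .$$
The *error* of the pair $(\pi,\beta)$ is $\max_j|s_j-1|$. It is initially zero.

At first all the buyers are *waiting*. They are admitted in rounds. In a round, let $\lambda$ be the largest budget of a waiting buyer. We admit the waiting buyers with $e_i\ge\lambda/W$, and call them *new*. An admitted buyer is *frozen* if $e_i>W\lambda$, and *active* otherwise. Let $I$ be the set of active buyers. Their budgets lie in $[\lambda/W,W\lambda]$.

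We assume for the moment that two conditions hold at the start of the round:

(I1) The error is at most $1/2$.

(I2) Each active buyer who is not new has $\beta_i=e_i/\pi^Ta_i$.

Define
$$R=\frac{m\lambda}{\eta},\qquad h=\frac{\eta\lambda}{10nW},\qquad \delta=\frac{h\eta}{2},\qquad r_j=s_j-\sum_{i\text{ frozen}}a_{ji}\beta_i .$$
Note that $0\le r_j\le2$, that $2h\le\eta R$, and that $h\le\eta e_i/(10n)$ for each $i\in I$. Let $\pi_j^-=\max\{0,\pi_j-R\}$ and $\pi_j^+=\pi_j+R$. The program of the round, which we call RP, is
$$\begin{aligned}\text{minimize }\ &F(p)=r^Tp-\sum_{i\in I}e_i\ln(p^Ta_i)\\ \text{subject to }\ &\pi^-\le p\le\pi^+ ,\end{aligned}$$
where $F(p)=+\infty$ if $p^Ta_i=0$ for some $i\in I$.

Let $\hat p$ be a feasible point whose value is within $\delta$ of the minimum. Put $\hat\beta_i=e_i/\hat p^Ta_i$ for $i\in I$, and $\hat\beta_i=\beta_i$ for the other buyers. Let $\hat\ell$ be the vector of loads of $\hat\beta$, and let
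$$d_j=\sum_{i\in I}a_{ji}\hat\beta_i,\qquad \xi_j=d_j-r_j=\hat\ell_j-s_j .$$
We first bound the excess demand $\xi_j$ away from the boundary of the box.

**Claim 1.** *If $\hat p_j\le\pi_j^+-h$, then $\xi_j\le\eta$. If $\hat p_j\ge\pi_j^-+h$, then $\xi_j\ge-\eta$.*

*Proof.* Write $x_i=a_{ji}\hat\beta_i$, so that $\sum_{i\in I}x_i=d_j$. Adding $v$ to $\hat p_j$ changes $F$ by
$$v\,r_j-\sum_{i\in I}e_i\ln(1+vx_i/e_i).$$

Suppose that $\hat p_j\le\pi_j^+-h$ and $\xi_j>\eta$. Choose numbers $0\le x_i'\le x_i$ with sum $r_j+\eta\le3$, and take $v=h$. Since $\ln(1+u)\ge u-u^2/2$ for $u\ge0$, the change is at most
$$hr_j-h\sum_{i\in I} x'_i+\frac{h^2}{2}\sum_{i\in I}\frac{(x_i')^2}{e_i}\le-h\eta+\frac{9}{20}h\eta<-\delta .$$
This contradicts the choice of $\hat p$.

Suppose that $\hat p_j\ge\pi_j^-+h$ and $\xi_j<-\eta$. Then $d_j\le2$, and so $hx_i/e_i\le1/2$. Take $v=-h$. Since $-\ln(1-u)\le u+u^2$ for $0\le u\le1/2$, the change is at most
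$$h\xi_j+h^2\sum_{i\in I}\frac{x_i^2}{e_i}\le-h\eta+\frac4{10}h\eta<-\delta,$$
which is again a contradiction. □

The next claim says that nearly the same bounds hold on the boundary, except at price zero.

**Claim 2.** *We have $\xi_j\le2n\eta$ for every good $j$, and $\xi_j\ge-2n\eta$ whenever $\hat p_j\ge h$.*

*Proof.* Let $\Delta=\hat p-\pi$, so that $|\Delta_j|\le R$. We have
$$\Delta^T(\hat\ell-\ell)=\sum_{i\in I}(\hat p^Ta_i-\pi^Ta_i)(\hat\beta_i-\beta_i).$$
By (I2), the two factors have opposite signs for a buyer who is not new. A new buyer has $\beta_i=0$, so her term is at most $\hat p^Ta_i\,\hat\beta_i=e_i\le\lambda$. The sum is thus at most $m\lambda=\eta R$.

Now $\hat\ell-\ell=\xi+(s-\ell)$. The vector $s-\ell$ is nonnegative. It vanishes except where $\pi_j=0$, and there $\Delta_j\ge0$. Hence
$$\sum_j\Delta_j\xi_j\le\eta R. \tag{1}$$

Every term of this sum is at least $-\eta R$, as the following three cases show.

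1. If $\Delta_j\le0$, then $\xi_j\le\eta$ by Claim 1.
2. If $\Delta_j\ge h$, then $\xi_j\ge-\eta$ by Claim 1.
3. If $0<\Delta_j<h$, then $\xi_j\ge-r_j\ge-2$, and the term is at least $-2h\ge-\eta R$.

Together with (1), this gives $\Delta_j\xi_j\le n\eta R$ for each $j$.

If $\hat p_j>\pi_j^+-h$, then $\Delta_j\ge R/2$, and so $\xi_j\le2n\eta$. If $h\le\hat p_j<\pi_j^-+h$, then $\pi_j^->0$. In this case $\pi_j^-=\pi_j-R$ and $\Delta_j\le-R/2$, and so $\xi_j\ge-2n\eta$. Claim 1 covers the remaining cases. □

To end the round, we set $\pi'_j=\hat p_j$ if $\hat p_j\ge h$, and $\pi_j'=0$ otherwise. We set $\beta_i'=e_i/\pi'^Ta_i$ for $i\in I$, and leave the other utilities unchanged.

**Claim 3.** *The pair $(\pi',\beta')$ is well defined, and its error exceeds that of $(\pi,\beta)$ by at most $3n\eta$. Each price changes by at most $2R$.*

*Proof.* By Claim 2, $d_j\le3$ for all $j$. For $i\in I$ we therefore have $a_{ji}\hat\beta_i\le 3$, and
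$$0\le\hat\beta_i\,(\hat p-\pi')^Ta_i\le3nh\le0.3\,\eta e_i .$$
Since $\hat\beta_i\,\hat p^Ta_i=e_i$, this says that $\pi'^Ta_i\ge(1-0.3\eta)\,\hat p^Ta_i>0$. It follows that $\hat\beta_i\le\beta_i'\le(1+\eta/3)\hat\beta_i$. The new loads thus satisfy $\hat\ell_j\le\ell_j'\le\hat\ell_j+\eta$.

By Claim 2, $\ell_j'\le s_j+3n\eta$ for all $j$, and $\ell_j'\ge s_j-3n\eta$ if $\pi_j'>0$. The bound on the error now follows from the definition of the reference supply. Finally, $|\pi_j'-\pi_j|\le R+h\le2R$. □

**Theorem 4.** *Let $\pi$ be the price vector after the last round, and let $\theta=4mn\eta$. Then $\frac{1+\theta}{1-\theta}\,\pi$ is an $\varepsilon$-equilibrium for $M$.*

*Proof.* There are at most $m$ rounds. By Claim 3 and induction, the error never exceeds $3mn\eta\le\theta\le1/8$, so (I1) always holds. Since $\lambda$ decreases, a frozen buyer stays frozen. An active buyer who is not new was therefore active in the previous round, which gives (I2).

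Fix a buyer $i$. At the end of the last round in which she is active, $\beta_i\,\pi^Ta_i=e_i$. In each later round we have $e_i>W\lambda=nR/\eta$, so each price changes by at most $2\eta e_i/n$. Since $a_{ji}\beta_i\le\ell_j\le2$, such a round changes $\beta_i\,\pi^Ta_i$ by at most $4\eta e_i$. At the end,
$$(1-\theta)e_i\le\beta_i\,\pi^Ta_i\le(1+\theta)e_i .$$
In particular $\pi^Ta_i>0$. Summing over the buyers, we get $\ell_j/(1+\theta)\le z_j(\pi)\le\ell_j/(1-\theta)$.

The bound on the error gives $\ell_j\le1+\theta$, and $\ell_j\ge1-\theta$ if $\pi_j>0$. Multiplying the prices by $\frac{1+\theta}{1-\theta}$ divides the demands by the same factor. After this, every demand is at most $1$. The demand for a good of positive price is at least
$$\Bigl(\frac{1-\theta}{1+\theta}\Bigr)^2\ge1-4\theta\ge1-\varepsilon. \qquad\square$$

#### The Algorithm

We sort the buyers by budget and perform rounds until nobody is waiting. We then scale the prices as in Theorem 4. The program RP is solved by Claim 6, which we prove in Section 3.3. This gives our main result.

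**Theorem 5.** *Let $M$ be a Leontief market with $m$ buyers and $n$ goods, let $0<\varepsilon\le1/2$, and let $L=\log(mn/\varepsilon)$.*

*(a) A deterministic algorithm computes an $\varepsilon$-equilibrium with $\mathrm{poly}(m,n,L)$ operations. If the input is rational, all the numbers that it computes have size polynomial in the size of the input.*

*(b) A randomized algorithm computes an $\varepsilon$-equilibrium with probability at least $1-\varepsilon/(mn)$. It uses $(mn+m\min\{m,n\}^{3/2})L^{O(1)}$ operations in the unit cost real number model of [2].*

*Proof.* Let $\lambda_1,\lambda_2,\lambda_3$ be the values of $\lambda$ in three consecutive rounds. A buyer admitted in the first of them has $e_i\ge\lambda_1/W>\lambda_2>W\lambda_3$, so she is frozen in the third. The sizes $k$ of the active sets therefore add up to at most $2m$.

We add the load of a buyer to a running total when she is frozen. The work outside RP is then $O(mnL)$ in all. Summing the bounds of Claim 6 over the rounds gives both operation counts, since $\min\{n,k\}^{5/2}\le k\min\{m,n\}^{3/2}$.

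For the sizes in (a), let $Q$ be a common denominator of the budgets. Each $R$ is a multiple of $1/Q$. By the form of $\hat p$ in Claim 6, the prices after $t$ rounds are multiples of $2^{-O(tL)}/Q$. They are also at most the sum of the radii $R$, so they have polynomial size. Every $\beta_i$ is zero or equals $e_i/\pi^Ta_i$ for the prices of some round. Hence the utilities, the loads and the data of each RP have polynomial size as well. □

### 3.3 A Formulation by Linear Programs

The budgets that occur in RP are within a polynomial factor of each other. We use this to replace RP by $O(L)$ linear programs with short coefficients.

We need two results of van den Brand et al. ([2], Theorems 1.1 and 1.2). In both, the data are at most $U$ in absolute value and $\rho>0$. The algorithm is randomized, succeeds with high probability, and runs in time $(Nd+d^{5/2})\,\mathrm{polylog}(NU/\rho)$.

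(S1) Consider a feasible linear program with $d$ equations and $N$ variables. Each variable is confined to an interval, and the lengths of the intervals are within a factor $U$ of each other. One can find a point in these intervals that satisfies each equation within $\rho$, and whose cost is at most the optimum plus $\rho$.

(S2) Given an $N\times d$ matrix $A$ and a vector $c$, one can minimize $\|Ay+c\|_1$ over $y\in\mathbb R^d$ within $\rho$.

**Claim 6.** *Let $k=|I|$. We can find a point within $\delta$ of optimal for RP, of the form $\hat p_j=\pi_j^-+(\pi_j^+-\pi_j^-)y_j$, where each $y_j$ is a binary fraction with $O(L)$ digits. This takes $\mathrm{poly}(n,k,L)$ operations deterministically, on numbers of polynomial size if the data are rational. It takes $(nk+\min\{n,k\}^{5/2})L^{O(1)}$ operations with failure probability at most $\varepsilon/(m^2n)$.*

*Proof.* We first normalize the program. Substitute $p_j=\pi_j^-+(\pi_j^+-\pi_j^-)y_j$ with $y\in[0,1]^n$. Then $p^Ta_i/(\pi^+)^Ta_i$ is an affine function $v_i(y)=c_i+b_i^Ty$, whose coefficients are nonnegative and add up to $1$. Up to an additive constant, $F/\delta$ equals
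$$f(y)=\gamma^Ty-\sum_{i\in I}w_i\ln v_i(y),$$
where $0\le\gamma_j\le4R/\delta$ and $0<w_i\le W\lambda/\delta$. We must minimize $f$ within $1$.

The factor $\lambda$ cancels in both bounds, which are polynomial in $mn/\varepsilon$. Hence there is a power of two $\Gamma$, with $\log\Gamma=O(L)$, such that
$$\Gamma\ge32\Bigl(n+k+\sum_j\gamma_j+\sum_iw_i\Bigr).$$
Let $\rho=\Gamma^{-5}$.

We restrict $y$ to $Y=[1/\Gamma,1]^n$. This costs at most $1/32$, since raising the small coordinates to $1/\Gamma$ increases only the linear term. Next we round $c_i$, $b_i$, $\gamma$ and $w$ up to multiples of $\rho$. Bisection does this with $O(L)$ operations for each number. On $Y$ we then have $1/\Gamma\le v_i\le2$, and $f$ has changed by at most $\Gamma^3\rho\le1/32$.

From now on $f$ denotes the rounded function, and $y^*$ is its minimizer on $Y$. It suffices to minimize $f$ on $Y$ within $1/2$. We have $\sum_j\gamma_j+\sum_iw_i\le\Gamma/16$, so $f$ is $\Gamma^2$-Lipschitz on $Y$ in the maximum norm.

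*An improvement step.* Let $y\in Y$ have coordinates that are multiples of $\rho$, and put $t_i=v_i(y)$. Cut $[1/\Gamma,2]$ at $t_i$ and at the points $t_i\pm2^\nu\rho$, for $\nu=0,1,\dots$, that lie inside it. This gives $O(L)$ pieces, each of length at least $\rho^2$.

Let $\psi_i$ be the continuous piecewise linear function with $\psi_i(t_i)=-\ln t_i$ whose slope on a piece is $-1/u$, where $u$ is the endpoint of the piece farther from $t_i$. The function $\psi_i$ is convex and $\Gamma$-Lipschitz, and $\psi_i\ge-\ln$. Hence
$$\tilde f(y')=\gamma^Ty'+\sum_{i\in I}w_i\psi_i(v_i(y'))$$
is at least $f(y')$ on $Y$.

Let $t_i+x\in[1/\Gamma,2]$, and let $\sigma$ lie between $0$ and $x/2$. The far endpoint of the piece containing $t_i+\sigma$ is at distance at most $2|\sigma|+\rho$ from $t_i$. So the slope of $\psi_i$ at $t_i+\sigma$ is at most $-1/(t_i+2\sigma)+\Gamma^2\rho$ if $x>0$, and at least $-1/(t_i+2\sigma)-\Gamma^2\rho$ if $x<0$. Integrating from $0$ to $x/2$ gives, in both cases,
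$$\psi_i(t_i+x/2)\le-\tfrac12\ln t_i-\tfrac12\ln(t_i+x)+\Gamma^2\rho .$$
Taking $x=v_i(y^*)-t_i$, we obtain
$$\tilde f\bigl(\tfrac12(y+y^*)\bigr)\le\tfrac12f(y)+\tfrac12f(y^*)+\Gamma^3\rho/16 .$$

The step minimizes $\tilde f$ on $Y$ within $\Gamma^2\rho$, and rounds the result up to multiples of $\rho$. The new point $y'$ satisfies
$$f(y')-f(y^*)\le\tfrac12\bigl(f(y)-f(y^*)\bigr)+\Gamma^3\rho .$$
At the starting point $(1,\dots,1)$ the gap is at most $\Gamma^2$. After $O(L)$ steps it is at most $1/2$.

*Minimizing $\tilde f$.* For each piece $\nu$ of $\psi_i$, introduce a variable $x_{i\nu}$ that ranges from $0$ to the length of the piece. Its cost is $w_i$ times the slope of the piece. Give $y'\in Y$ the cost $\gamma^Ty'$, and impose the $k$ equations
$$v_i(y')=1/\Gamma+\sum_\nu x_{i\nu}.$$
By convexity, this linear program minimizes $\tilde f$ up to an additive constant, so no logarithm has to be computed. It has $n+O(kL)$ variables, and its coefficients are rationals with $O(L)$ bits. The ellipsoid method [12] solves it in time polynomial in $n$, $k$ and $L$. This proves the deterministic bound.

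If $k\le n$, we apply (S1) to this program. Since $\psi_i$ is $\Gamma$-Lipschitz, the resulting $y'$ minimizes $\tilde f$ within $\rho+\Gamma\rho\sum_iw_i\le\Gamma^2\rho$.

If $k>n$, extend each $\psi_i$ linearly to the real line. It is then an affine function plus a nonnegative combination of the distances to its breakpoints. So $\tilde f(y')$ is a constant, plus a linear term $g^Ty'$, plus a sum of $O(kL)$ absolute values of affine functions. Here $|g_j|\le\Gamma^2$, and the last sum is $\Gamma^2$-Lipschitz in each coordinate. Replace $g_jy'_j$ by
$$(\Gamma^2+g_j/2)\,|y'_j-1/\Gamma|+(\Gamma^2-g_j/2)\,|y'_j-1| .$$
On $[1/\Gamma,1]$ this differs from $g_jy_j'$ by a constant, and outside it has slope $\pm2\Gamma^2$. Moving a point to the nearest point of $Y$ therefore does not increase the new objective. We can thus apply (S2) with $d=n$ and $N=O(kL)$.

In either case a call costs $(nk+\min\{n,k\}^{5/2})L^{O(1)}$. We repeat each call $O(L)$ times and keep the point of $Y$ with the smallest value of $\tilde f$. This gives the stated failure probability. □

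### 3.4 Approximating the Utilities at Equilibrium

The utilities at an exact equilibrium are unique [5], so one may ask for an approximation to each of them. We show that Theorem 5(a) has no analogue for this problem.

**Claim 7.** *Fix $C\ge1$. Suppose that a deterministic algorithm, given any rational $t\in[t_0,1]$, uses at most $T$ operations and returns a number within a factor $C$ of $\sqrt t$. Then $T=\Omega(\log\log(1/t_0))$ as $t_0\to0$.*

*Proof.* The algorithm has at most $3^T$ computation paths. On each of them the output is a rational function $\varphi(t)$, whose numerator and denominator have degree at most $D=2^T$. We may assume that $\varphi$ is not identically zero.

Put $x=\ln t$. For each nonzero complex zero or pole $\zeta$ of $\varphi$, discard the $x$ within distance $\ln(8D)$ of $\ln|\zeta|$. The discarded intervals have total length at most $4D\ln(8D)$.

For the other values of $x$, each $\ln|t-\zeta|$ is within $1/(4D)$ of $\max\{x,\ln|\zeta|\}$. Hence, on each of the at most $2D+1$ remaining intervals, $\ln|\varphi|$ is within $1/2$ of an affine function of $x$ with *integer* slope. This slope differs from $1/2$ by at least $1/2$. So $\ln|\varphi|$ can be within $\ln C$ of $x/2$ only inside a subinterval of length $4\ln C+2$.

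Each path is thus correct only inside finitely many closed intervals, of total length $O(D\log D)$. Over all paths, these intervals cover a dense subset of $[\ln t_0,0]$, and hence all of it. We conclude that $\ln(1/t_0)=O(6^TT)$. □

**Theorem 8.** *Fix $C\ge 1$. Consider a deterministic algorithm that approximates every buyer's utility at the exact equilibrium within a factor $C$. On Leontief markets with three buyers, two goods and budgets in $[t_0,1]$, it needs $\Omega(\log\log(1/t_0))$ operations in the worst case.*

*Proof.* Take $q=(2,1)$, budgets $(1,1,t)$, and $a_1=(1,1)$, $a_2=(1,0)$, $a_3=(0,1)$. Let $x=\sqrt{t/(2+t)}$, and consider the prices $\pi=(1/(1+x),\,t/x)$. Since $t/x=2x/(1-x^2)$, we have $\pi_1+\pi_2=1/(1-x)$. The buyers obtain the utilities $1-x$, $1+x$ and $x$, and both goods clear. The third utility lies between $\sqrt{t/3}$ and $\sqrt t$, so Claim 7 applies. □

## 4 Generalizations

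Suppose now that each buyer has a continuous, concave, nonnegative utility function that is not identically zero and is *scalable*, that is, homogeneous of degree one. Suppose also that her optimal basket is unique at all positive prices. We keep unit supplies, and write $E=\sum_ie_i$.

Let $C_i(\pi)$ be the least cost of one unit of utility for buyer $i$. This function is concave, and by Shephard's lemma her demand is $e_i\nabla\ln C_i(\pi)$. The aggregate demand is thus $z=-\nabla g$, where $g=-\sum_ie_i\ln C_i$ is convex (see [4]). In particular
$$(\pi-\pi')^T\bigl(z(\pi)-z(\pi')\bigr)\le0 . \tag{2}$$

We say that the demand has *elasticity at most $\Lambda$*, where $\Lambda\ge1$, if for all $t\ge0$,
$$e^{-t}\pi\le\pi'\le e^t\pi\quad\text{implies}\quad z(\pi')\le e^{\Lambda t}z(\pi).$$
For Leontief and Cobb-Douglas buyers we can take $\Lambda=1$. A CES buyer with weights $\omega_j$ and elasticity of substitution $\sigma$ demands $e_i\omega_j\pi_j^{-\sigma}/\sum_k\omega_k\pi_k^{1-\sigma}$ units of good $j$, so $\Lambda=\sigma+|1-\sigma|$ works. Linear utilities are not covered.

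Theorem 5(a) does not extend to this class. Take a single CES buyer with $\sigma=2$ and weights $(1,t)$. If both demands lie in $[1/2,3/2]$, then $\pi_2/\pi_1$ is within a factor $\sqrt3$ of $\sqrt t$. By Claim 7, the number of operations must grow at least doubly logarithmically with the range of the prices. We now show that a number of demand evaluations with this growth is enough.

Let $\alpha=\varepsilon/4$, $\zeta=\alpha/(8n)$ and $K=\lceil8n\Lambda/\alpha^2\rceil$. Fix the prices of the goods outside a set $S$ of *open* goods, and regard the demand as a function of the vector $y>0$ of prices of the open goods. We call $y$ *safe* if $z_j(y)\le1+\zeta$ for all $j\in S$.

Given a *scale* $P>0$, put $\tau=P/K^{2n}$. We call $y\in[\tau,P]^S$ *balanced* if, for each $j\in S$,
$$z_j(y)\le1+\zeta\ \text{ when }y_j\le P/2,\qquad z_j(y)\ge1-\zeta\ \text{ when }y_j\ge2\tau .$$
A balanced vector is *acceptable* if also $z_j(y)\le1+\alpha$ for all $j\in S$.

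**Claim 9.** *There is a procedure that, given $P$, makes $O(n^3\log K)$ evaluations of the demand, and either returns an acceptable vector or fails. It does not fail if some safe vector has all its entries at most $P/K$.*

*Proof.* Let $\Phi(y)=g(y)+\sum_{j\in S}y_j$. Its partial derivatives are $1-z_j(y)$. We run the ellipsoid method [12] on the box $[\tau,P]^S$. At a center outside the box, we cut with a violated bound. At an unbalanced center in the box, we cut with the gradient of $\Phi$. At a balanced center we stop, and return it if it is acceptable. We fail if it is not, or if the allowed number of steps is exceeded.

Suppose that $y^0$ is safe and that its entries are at most $P/K$. We first show that every balanced $y$ is acceptable. By (2), the numbers $T_j=(y_j-y_j^0)(z_j(y)-z_j(y^0))$, for $j\in S$, have a nonpositive sum. We bound them from below.

1. If $y_j\le y_j^0$, then $z_j(y)\le2$, and $T_j\ge-2P/K$.
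2. If $y_j^0<y_j<2\tau$, then $T_j\ge-4\tau\ge-2P/K$.
3. Otherwise $z_j(y)-z_j(y^0)\ge-2\zeta$, and $T_j\ge-2\zeta P$.

Since $1/K\le\zeta$, it follows that $T_j\le2(n-1)\zeta P$ for all $j\in S$. If $y_j>P/2$, then $y_j-y_j^0\ge P/4$, and so $z_j(y)\le1+8n\zeta=1+\alpha$. Thus $y$ is acceptable.

It remains to show that a balanced center is found. Let $y^*$ minimize $\Phi$ on the box. The optimality conditions make $y^*$ balanced, and hence acceptable.

If $y$ is unbalanced, multiply an offending coordinate $y_j$ by $e^{\pm\zeta/(4\Lambda)}$, in the direction in which $\Phi$ decreases. The point stays in the box and moves by at least $\tau\zeta/(4\Lambda)$. Along the way $|1-z_j|\ge\zeta/2$. Therefore $\Phi(y)\ge\Phi(y^*)+\delta'$, where $\delta'=\tau\zeta^2/(8\Lambda)$.

On the other hand, consider the points of the box within $\delta'/(2n)$ of $y^*$ in the maximum norm. At these points the demands for the open goods are at most $2$, so $\Phi\le\Phi(y^*)+\delta'/2$. They are never cut off, and they include a cube of side $\delta'/(2n)$. The method must therefore stop within $O(n^2\log(nP/\delta'))=O(n^3\log K)$ steps. □

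**Theorem 10.** *Let the buyers be as above, with aggregate demand of elasticity at most $\Lambda$. Given $E$, $\Lambda$, $0<\varepsilon\le1/2$ and $0<\mu\le E$, we can find prices $\pi>0$ such that $z_j(\pi)\le1+\varepsilon$ for all $j$, and $z_j(\pi)\ge1-\varepsilon$ whenever $\pi_j>\mu$. The number of evaluations of the aggregate demand is*
$$O\Bigl(n^4\,\log\frac{n\Lambda}{\varepsilon}\,\log\log\frac{2n\Lambda E}{\varepsilon\mu}\Bigr).$$

*Proof.* We proceed in stages. At the start of a stage we have a set $S$ of open goods, and a number $b$ such that some safe vector has all its entries at most $b$. Initially all goods are open and $b=E$. The vector $(E,\dots,E)$ is safe because $z_j(\pi)\le E/\pi_j$.

Consider the scales $P_k=2^{-k}Kb$ for $0\le k\le k^*$, where $k^*\ge 0$ is the least integer with $P_{k^*}\le\mu$. The procedure of Claim 9 succeeds at $P_0$. If it succeeds at $P_{k^*}$, we adopt the prices that it returns and stop. Otherwise, bisection on $k$ finds a scale $P=P_k$ at which it returns a vector $y$, while it fails at $P/2$.

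Some entry of $y$ exceeds $P/(2K)$. Indeed, otherwise $y$ would be safe, and the procedure could not fail at $P/2$. Hence one of the $n$ disjoint intervals
$$\Bigl(\frac{P}{2K^{2\nu+1}},\ \frac{P}{2K^{2\nu-1}}\Bigr],\qquad \nu=1,\dots,n,$$
contains no entry of $y$. Write this interval as $(b',K^2b']$.

We *close* the goods with $y_j>K^2b'$, fixing their prices at $y_j$. There is at least one such good. Since $K^2b'\ge2\tau$, each of them has $|z_j(y)-1|\le\alpha$. The other goods have $y_j\le b'\le P/2$, so their prices form a safe vector. If any goods are still open, the next stage starts with $b'\le b$ in place of $b$.

There are at most $n$ stages. Each calls the procedure $O(\log\log(KE/\mu))$ times, which gives the stated bound.

Let $\pi$ be the final price vector. The goods that were never closed have $\pi_j\le\mu$ and $z_j(\pi)\le1+\alpha$. We prove that $|z_j(\pi)-1|\le\varepsilon$ for the closed goods, by induction from the last stage to the first.

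Let $\pi^0$ be the full price vector at the moment when $j$ was closed, and let $S'$ be the set of goods that stayed open. The vectors $\pi^0$ and $\pi$ differ only on $S'$, where both are at most $Kb'<\pi_j/K$. Obtain $\pi^{\pm}$ from $\pi$ by multiplying its $j$-th entry by $e^{\pm\alpha/\Lambda}$. The demands at $\pi^\pm$ are within a factor $e^\alpha$ of those at $\pi$.

By induction, the demands for the goods in $S'$ are at most $1+\varepsilon$ at $\pi$. They are therefore at most $2$ at $\pi^\pm$, and they are also at most $2$ at $\pi^0$. Applying (2) to $\pi^\pm$ and $\pi^0$ gives
$$(\pi_j^\pm-\pi_j)\bigl(z_j(\pi^\pm)-z_j(\pi^0)\bigr)\le2n\pi_j/K .$$
Since $|\pi_j^\pm-\pi_j|\ge\alpha\pi_j/(2\Lambda)$, we get $z_j(\pi^+)\le z_j(\pi^0)+\alpha$ and $z_j(\pi^-)\ge z_j(\pi^0)-\alpha$. Thus
$$1-\varepsilon\le e^{-\alpha}(1-2\alpha)\le z_j(\pi)\le e^\alpha(1+2\alpha)\le1+\varepsilon. \qquad\square$$

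For CES markets the exception for cheap goods can be removed. Suppose that all the elasticities of substitution are at least $\sigma_0>0$, and that every good has a positive weight for some buyer. Let $\kappa$ bound the ratio of any two budgets, and of any two positive weights of one buyer. Run the algorithm with
$$\mu=\frac{E}{4mn\kappa}\,(4mn\kappa^2)^{-1/\sigma_0}.$$

At the output, all demands are at most $2$ and all prices are at most $2E$. Take a good $j$ and a buyer who wants it, with elasticity of substitution $\sigma$. She spends at least $E/(mn\kappa)$ on some good $k$. So $\pi_k\ge E/(2mn\kappa)$, and she buys at least $1/(2mn\kappa)$ units of $k$. Her demand for $j$ is then at least $(\pi_k/\pi_j)^\sigma/(2mn\kappa^2)$. As this is at most $2$, we must have $\pi_j>\mu$.

Every good therefore clears within $\varepsilon$. The number of evaluations depends on the budgets and weights only through $\log\log\kappa$.

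## 5 Conclusions

We have shown that a Leontief market can be cleared to relative accuracy $\varepsilon$ on every good with a number of operations that does not depend on its data. With arithmetic operations and comparisons alone, no such bound holds for approximating the exact equilibrium utilities, or for CES markets. For CES markets we have obtained a doubly logarithmic number of demand evaluations. We do not know whether the dependence on $\varepsilon$ in Theorem 5(a) can be reduced to $\log\log(1/\varepsilon)$.
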